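\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,times,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}

\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}

\title{Gradient Descent for One-Hidden-Layer Neural Networks:\\
A Short Proof of Polynomial Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the agnostic convergence theorem of Vempala and Wilmes. The theorem says that gradient descent on the output weights of a random one-hidden-layer network, run on one fixed sample from the sphere in $\mathbb{R}^n$, comes within $\eps$ of the error of the best degree-$k$ polynomial after $n^{O(k)}\log(1/\eps)$ steps. Our proof of its general form consists of two telescoping sums and the formula for the variance of a sample mean. It never estimates the trained weights, and it needs neither uniform convergence nor concentration of operators. It also gives better bounds. If the relevant eigenvalues of the activation have magnitude at least $\alpha$, the width and sample size fall from order $\alpha^{-24}$ to $\alpha^{-4}$, and the number of steps from $\alpha^{-4}$ to $\alpha^{-2}$. The eigenvalue estimates for sigmoids and ReLUs both follow from one polynomial division.
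\end{abstract}

\section{Introduction}

A neural network with one hidden layer can approximate a very wide class of functions~\cite{Barron}, even when the hidden weights are chosen at random~\cite{RR}. Whether gradient descent (GD) finds a good approximation quickly, from a limited number of examples, is a separate question. Vempala and Wilmes~\cite{VW} answered it for uniformly distributed inputs on the sphere. They showed that training the output layer competes with the best low-degree polynomial approximation of the target, in a number of steps that is logarithmic in the inverse accuracy.

With infinitely many hidden units and examples this is easy to see, because each step multiplies each harmonic component of the error by a fixed factor. The difficulty is that the actual algorithm reuses the same units and examples at every step. From the second step on, the function being averaged over the sample depends on that sample.

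In this paper we arrange the comparison between the two processes so that this dependence never arises. The whole argument for the general theorem is in Section~\ref{sec:gd}. The statistical query lower bounds of~\cite{VW} are an independent result, which we do not revisit.

\subsection{Results}\label{sec:results}

Let $n\ge2$, let $D$ be the uniform distribution on $S^{n-1}$, and let $\|\cdot\|_2$ be the norm of $L^2(D)$. All functions are Borel measurable. Fix an activation $\phi:[-1,1]\to[-1,1]$ and a bounded target $g:S^{n-1}\to\mathbb{R}$. Draw a set $W$ of $m$ hidden weights and a set $X$ of $m$ examples, all independently from $D$. The network is
\[
  f(x)=\sum_{u\in W}b_u\,\phi(u\cdot x).
\]
As in~\cite{VW}, GD starts from $b=0$ and updates $b$ with learning rate $1/(2m)$ on the empirical loss $\frac1m\sum_{x\in X}(g(x)-f(x))^2$. We write $f_t$ for the network after $t$ steps and $H_t=g-f_t$ for its residual.

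\paragraph{Convergence guarantees.}
We begin with the two standard activations. This is Theorem~1.1 of~\cite{VW}, together with its ReLU variant.

\begin{theorem}\label{thm:sigmoid}
Let $\phi$ be the sigmoid and $g$ odd, or let $\phi$ be the ReLU and $g$ even. Let $k\ge1$, and suppose $g$ is within $L^2$ distance $\eps_0$ of a polynomial of degree at most $k$. For $0<\eps\le\|g\|_2$ and $0<\delta<1$, there are
\[
  t=n^{O(k)}\log(2\|g\|_2/\eps)\qquad\text{and}\qquad m=n^{O(k)}\poly(\|g\|_2/\eps)/\delta
\]
such that $\|H_t\|_2\le\eps_0+\eps$ with probability at least $1-\delta$. The implied constants are absolute.
\end{theorem}

For the general statement, let $h^{(k)}$ be the projection of $h$ onto the spherical harmonics of degree $k$, and let $h^{(S)}=\sum_{k\in S}h^{(k)}$. The operator
\[
  \J h(u)=\E_{x\sim D}\,[\phi(u\cdot x)h(x)]
\]
acts on harmonics of degree $k$ as multiplication by a scalar $\lambda_k\in[-1,1]$ (Theorem~\ref{thm:FH}).

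\begin{definition}\label{def:act}
For $\alpha>0$, we call $\phi$ an \emph{$(S,\alpha)$-activation} if $|\lambda_k|\ge\alpha$ for every $k\in S$.
\end{definition}

The main theorem is Theorem~1.3 of~\cite{VW}, which we prove with explicit bounds.

\begin{theorem}\label{thm:general}
Let $\phi$ be an $(S,\alpha)$-activation and suppose $\|g-g^{(S)}\|_2\le\eps_0$. Let $0<\eps\le\|g\|_2$, $0<\delta<1$, and $t=\lceil\alpha^{-2}\log(2\|g\|_2/\eps)\rceil$. If either
\[
  \text{\rm(a)}\quad m\ge\frac{16\,t^2\|g\|_2^2}{\delta\,\eps^2}
  \qquad\text{or}\qquad
  \text{\rm(b)}\quad m\ge\frac{64\,t^4\|g\|_\infty^2}{\eps^2}\log\frac{6t}{\delta},
\]
then $\|H_t\|_2\le\eps_0+\eps$ with probability at least $1-\delta$.
\end{theorem}

When $\eps>\|g\|_2$, the initial network already meets the bound.

\paragraph{Comparison with the original statement.}
There are three points of convention.
\begin{enumerate}
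\item The statement in~\cite{VW} has $m$ polynomial in $1/\alpha$ and $\|g\|_2/\eps$, and leaves ``high probability'' unquantified. This is case~(a). The proof there lets $m$ depend on $\|g\|_\infty$ as well, and has failure probability $1/m$. Case~(b) covers that version, since it allows $\delta$ to be exponentially small in $m$.

\item The conclusion in~\cite{VW} is written as a bound of $\eps_0+\eps$ on the squared loss $\|H_t\|_2^2$. The two sides scale differently with $g$, so this form presupposes $\eps_0,\eps\le1$. In that range, our theorem with $\eps/3$ gives $\|H_t\|_2^2\le\eps_0^2+\eps\le\eps_0+\eps$.

\item Definition~\ref{def:act} is the property that~\cite{VW} uses in its Lemma~2.5 and checks in its Lemma~2.6. The definition there is worded in terms of the norms of the harmonic components of a gate. If these are read as $L^2$ norms, a dimension factor has to be added to the theorem. We explain this at the end of Section~\ref{sec:spectra}.
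\end{enumerate}

\subsection{Approach and techniques}

Let $T_W$ and $T_X$ be the versions of $\J$ that average over $W$ and $X$ instead of $D$. One step of GD applies $I-T_WT_X$ to the residual. We remove the two samples in turn:
\[
  (I-T_WT_X)^tg\;\approx\;(I-T_W\J)^tg\;\approx\;(I-\J^2)^tg.
\]
Both comparisons use the identity
\begin{equation}\label{eq:telescope}
  A^t-B^t=\sum_{j=0}^{t-1}A^{t-1-j}(A-B)B^j,
\end{equation}
which holds for any two linear maps. We always take $A$ to be the map containing the sample that is being removed. The sampling error $A-B$ then acts on $B^jg$, which is independent of that sample, so a variance computation bounds it. All reuse of the sample is confined to the factor $A^{t-1-j}$. In a suitable norm this factor is a contraction for every outcome, and we discard it. What remains is $2t$ terms, each of typical size at most $\|g\|_2/\sqrt m$.

\subsection{Related work}

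The theorem of~\cite{VW} extends work of Andoni et al.~\cite{APVZ} on polynomial targets. Its original proof establishes concentration for every gate and every pair of examples. It transfers these estimates to the trained network by a simultaneous induction on four quantities, including the largest weight and the largest training residual. Section~\ref{sec:lemma} replaces that induction and its four supporting lemmas.

Several later papers prove related guarantees. Yehudai and Shamir~\cite{YS} give a simple analysis of learning polynomials, built from online convex optimization, a Rademacher bound and an integral representation. It concerns the hinge loss, uses fresh examples, and takes $\poly(1/\eps)$ steps. Su and Yang~\cite{SY} obtain linear convergence of the training error through concentration of spectral projections. Carratino, Rudi and Rosasco~\cite{CRR} prove sharp statistical rates for gradient methods with random features, assuming that a best predictor exists in the associated kernel space. Their six-term error decomposition passes through ridge regression, and it includes our middle iteration. The statement closest to our Lemma~\ref{lem:main} is due to Bowman and Mont\'ufar~\cite{BM}, who treat the harder case of gradient flow on deep networks with smooth activations. They use the continuous form of~\eqref{eq:telescope} in the opposite order. The sampling error then acts on the trained residual, and they control it by metric entropy.

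Our ingredients are standard. Comparing sample and population iterations is the method of Yao, Rosasco and Caponnetto~\cite{YRC} for a fixed kernel, and it is the nearest precedent for our argument; see also~\cite{ALS} for convex Lipschitz losses. Non-expansiveness of gradient steps is central to~\cite{HRS}, and the variance bound is Maurey's argument, as used in~\cite{Barron}. Our contribution is the observation that one such estimate removes both the examples and the hidden units, and that the theorem needs nothing more.

As for spectra, the ReLU coefficients are computed by Bach~\cite{Bach}. Li, Mao and Xu~\cite{LMX} estimate those of the sigmoid from its poles at $\pm\pi\ii$ by contour integration. We also use the poles, together with a classical identity for Cauchy transforms of orthogonal polynomials, which we rederive.

\section{Spherical Harmonics}\label{sec:harmonic}

We use the following textbook facts~\cite[Chapter~3]{Groemer}. The space $L^2(D)$ is the orthogonal sum of the spaces of spherical harmonics of degrees $k\ge0$. The $k$th space has dimension $N(n,k)\le n^k$, and its members have the parity of $k$. The harmonics of degree at most $k$ span the restrictions to the sphere of the polynomials of degree at most $k$.

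In this section, expectations are over $s=u\cdot x$, where $u$ is a fixed unit vector and $x\sim D$. The Legendre polynomials in dimension $n$ are given by $P_0=1$, $P_1=s$, and
\begin{equation}\label{eq:rec}
  P_{k+1}=(1+\theta_k)\,sP_k-\theta_kP_{k-1},\qquad \theta_k=\frac{k}{k+n-2}\in(0,1]\qquad(k\ge1).
\end{equation}
They satisfy $|P_k|\le1$ on $[-1,1]$, $\E[P_k^2]=1/N(n,k)$, and $\E[P_kQ]=0$ for every polynomial $Q$ of degree less than $k$.

\begin{theorem}[Funk--Hecke]\label{thm:FH}
If $h$ is a spherical harmonic of degree $k$, then $\J h=\lambda_kh$, where $\lambda_k=\E[\phi(s)P_k(s)]$.
\end{theorem}

\subsection{Spectra for specific activation functions}\label{sec:spectra}

The two lemmas here are needed only for Theorem~\ref{thm:sigmoid}. Up to an affine term, the sigmoid and the ReLU are positive mixtures of the functions $s^r/(s^2+c^2)$, with $r=1$ and $r=2$ respectively. The first lemma shows that no cancellation occurs in such a mixture.

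\begin{lemma}\label{lem:pole}
Let $r\in\{1,2\}$, let $k\ge r$ have the parity of $r$, and let $c>0$. Then
\[
  (-1)^{(k-r)/2}\,\E\left[\frac{s^rP_k(s)}{s^2+c^2}\right]\ge\frac{c^r}{1+c^2}\,\big((2c+1)n\big)^{-k}.
\]
\end{lemma}
\begin{proof}
Put $p_k=\ii^{-k}P_k(\ii c)$. By~\eqref{eq:rec}, we have $p_0=1$, $p_1=c$ and $p_{k+1}=(1+\theta_k)cp_k+\theta_kp_{k-1}$. Hence $0<p_k\le(2c+1)^k$ by induction.

Let $\gamma=(\ii c)^r/P_k(\ii c)=(-1)^{(k-r)/2}c^r/p_k$. The real polynomial $s^r-\gamma P_k(s)$ vanishes at $\ii c$, so it is divisible by $s^2+c^2$. The quotient has degree less than $k$ and is therefore orthogonal to $P_k$. That is,
\[
  \E\left[\frac{s^rP_k(s)}{s^2+c^2}\right]=\gamma\,\E\left[\frac{P_k(s)^2}{s^2+c^2}\right].
\]
The last expectation is at least $n^{-k}/(1+c^2)$.
\end{proof}

\begin{lemma}\label{lem:spectra}
Let $d\ge1$ and $\alpha=\frac14(8n)^{-d}$. Then $|\lambda_k|\ge\alpha$ for all odd $k\le d$ if $\phi$ is the sigmoid, and for all even $k\le d$ if $\phi$ is the ReLU.
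\end{lemma}
\begin{proof}
The partial fraction expansion of $\tanh$ and the arctangent integral give
\[
  \frac1{1+e^{-s}}=\frac12+\sum_{c=\pi,3\pi,5\pi,\dots}\frac{2s}{s^2+c^2},
  \qquad
  \max\{s,0\}=\frac s2+\frac1\pi\int_0^\infty\frac{s^2}{s^2+c^2}\,dc.
\]
Both converge absolutely and boundedly on $[-1,1]$, so we may integrate against $P_k$ term by term. Take $k$ odd in the first formula, and $k\ge2$ even in the second. The affine terms contribute zero. By Lemma~\ref{lem:pole}, all values of $c$ contribute with the same sign. Keeping only $c=\pi$ in the first case and $1\le c\le3$ in the second, we get respectively
\[
  |\lambda_k|\ge\frac{2\pi}{1+\pi^2}(8n)^{-k}
  \qquad\text{and}\qquad
  |\lambda_k|\ge\frac1\pi(7n)^{-k}.
\]
Finally, the ReLU has $\lambda_0=\E|s|/2\ge\E[s^2]/2=1/(2n)$.
\end{proof}

\paragraph{The normalization of $\alpha$.}
The degree-$k$ component of the gate $x\mapsto\phi(u\cdot x)$ is $\lambda_kN(n,k)P_k(u\cdot x)$, which has $L^2$ norm $|\lambda_k|\sqrt{N(n,k)}$. If one assumes only that these norms are at least $\beta$ for $k\in S$, then Theorem~\ref{thm:general} applies with $\alpha=\beta/\max_{k\in S}\sqrt{N(n,k)}$.

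No width bound in terms of $\beta$ and $\|g\|_2/\eps$ alone is possible, by a familiar dimension count (compare~\cite{YS}). Take $\phi=\operatorname{sign}$ and $S=\{1\}$. Then $\lambda_1=\E|s|=\Theta(n^{-1/2})$, so $\beta$ can be taken constant. The $n$ functions $\sqrt n\,x_j$ are orthonormal, so their projections onto the span of the $m$ gates have squared norms summing to at most $m$. By symmetry, each has expected squared norm at most $m/n$. Thus for $g=\sqrt n\,x_1$, output weights with loss at most $1/2$ exist with probability at most $2m/n$.

\section{Analysis of Gradient Descent}\label{sec:gd}

For a probability measure $\mu$ on the sphere and a bounded function $h$, define
\[
  T_\mu h(y)=\int\phi(y\cdot z)h(z)\,d\mu(z),\qquad \|h\|_\mu^2=\int h^2\,d\mu.
\]
We identify $W$ and $X$ with their empirical measures. This defines $T_W$, $T_X$ and $\|\cdot\|_W$, while $T_D=\J$ and $\|\cdot\|_D=\|\cdot\|_2$. All operators act on bounded functions defined at every point of the sphere, and $\|\cdot\|_\infty$ is the supremum norm.

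\begin{proposition}\label{prop:gd}
For every $t\ge0$, we have $H_t=(I-T_WT_X)^tg$.
\end{proposition}
\begin{proof}
At step $j$, the derivative of the empirical loss in $b_u$ is $-2T_XH_j(u)$. So the step adds $\frac1mT_XH_j(u)$ to each $b_u$, which adds $T_WT_XH_j$ to the network. Also $H_0=g$.
\end{proof}

Both theorems rest on the next estimate, which is proved in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:main}
Let $t\ge1$ and $R=\|H_t-(I-\J^2)^tg\|_2$. Then
\begin{enumerate}
\item[\rm(a)] $\E[R^2]\le4t^2\|g\|_2^2/m$;
\item[\rm(b)] for $0<\delta<1$, with probability at least $1-\delta$ we have $R\le4t^2\|g\|_\infty\sqrt{\log(6t/\delta)/m}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The operator $(I-\J^2)^t$ multiplies $g^{(k)}$ by $(1-\lambda_k^2)^t$. This factor lies in $[0,1]$ for all $k$, and is at most $e^{-\alpha^2t}$ for $k\in S$. Hence
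\[
  \|H_t\|_2\le\|g-g^{(S)}\|_2+e^{-\alpha^2t}\|g\|_2+R\le\eps_0+\eps/2+R.
\]
We have $R\le\eps/2$ with probability at least $1-\delta$. In case~(a) this follows from Lemma~\ref{lem:main}(a) and Markov's inequality, and in case~(b) from Lemma~\ref{lem:main}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sigmoid}]
Let $S$ consist of the degrees up to $k$ that have the parity of $g$. The components of $g$ of the other parity vanish, so $g^{(S)}$ is its best polynomial approximation of degree at most $k$. By Lemma~\ref{lem:spectra}, Theorem~\ref{thm:general} applies with $\alpha=\frac14(8n)^{-k}=n^{-O(k)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:lemma}

We need one deterministic fact and one fact about sample means.

\begin{lemma}\label{lem:contract}
For all probability measures $\mu,\nu$ and bounded $h$,
\[
  \|T_\mu h\|_\infty\le\|h\|_\mu\qquad\text{and}\qquad\|(I-T_\nu T_\mu)h\|_\mu\le\|h\|_\mu.
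\]
\end{lemma}
\begin{proof}
The first inequality is Cauchy--Schwarz, since $|\phi|\le1$. The kernel $\phi(y\cdot z)$ is symmetric, so $\int h\,T_\nu T_\mu h\,d\mu=\|T_\mu h\|_\nu^2$. Therefore
\[
  \|h-T_\nu T_\mu h\|_\mu^2=\|h\|_\mu^2-2\|T_\mu h\|_\nu^2+\|T_\nu T_\mu h\|_\mu^2,
\]
and the last term is at most $\|T_\mu h\|_\nu^2$ by the first inequality.
\end{proof}

\begin{lemma}\label{lem:sample}
Fix a bounded function $h$ and a probability measure $\mu$. Let $Z$ consist of $m$ independent points from $D$, and let $\xi=(\J-T_Z)h$. Then
\begin{enumerate}
\item[\rm(a)] $\E\|\xi\|_\mu^2\le\|h\|_2^2/m$;
\item[\rm(b)] if $\|h\|_\infty\le M$ and $0<p<1$, then $\|\xi\|_\mu\le2M\sqrt{\log(3/p)/m}$ with probability at least $1-p$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $y$, the value $T_Zh(y)$ is the average of $m$ independent copies of $\phi(y\cdot z)h(z)$. This variable has mean $\J h(y)$ and second moment at most $\|h\|_2^2$. So $\E[\xi(y)^2]\le\|h\|_2^2/m$, and integrating against $\mu$ gives~(a).

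For~(b), we may assume $M>0$. Hoeffding's inequality gives $\Pr(|\xi(y)|>a)\le2e^{-ma^2/(2M^2)}$, so $\E e^{m\xi(y)^2/(4M^2)}\le1+\int_1^\infty2v^{-2}\,dv=3$. By Jensen's inequality for $\mu$, also $\E e^{m\|\xi\|_\mu^2/(4M^2)}\le3$. Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $F_j=(I-\J^2)^jg$ and $G_j=(I-T_W\J)^jg$. Then $F_j$ is deterministic, and $G_j$ depends only on $W$. By Lemma~\ref{lem:contract} with $\mu=D$, both $\|\J F_j\|_\infty$ and $\|G_j\|_2$ are at most $\|g\|_2$.

Apply~\eqref{eq:telescope} twice, the second time using Proposition~\ref{prop:gd} and $(I-T_WT_X)T_W=T_W(I-T_XT_W)$:
\begin{align*}
  G_t-F_t&=\sum_{j<t}(I-T_W\J)^{t-1-j}\,(\J-T_W)\J F_j,\\
  H_t-G_t&=\sum_{j<t}T_W(I-T_XT_W)^{t-1-j}\,(\J-T_X)G_j.
\end{align*}
By Lemma~\ref{lem:contract}, the map $I-T_W\J$ does not increase $\|\cdot\|_2$, the map $I-T_XT_W$ does not increase $\|\cdot\|_W$, and $\|T_Wh\|_2\le\|h\|_W$. So for every $W$ and $X$,
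\begin{equation}\label{eq:key}
  R\le\sum_{j<t}\|(\J-T_W)\J F_j\|_2+\sum_{j<t}\|(\J-T_X)G_j\|_W.
\end{equation}
Lemma~\ref{lem:sample} applies to each of these $2t$ terms. In the first sum, take $Z=W$ and $\mu=D$. In the second, condition on $W$ and take $Z=X$ and $\mu=W$. Each term thus has second moment at most $\|g\|_2^2/m$, and~(a) follows by Cauchy--Schwarz.

For~(b), Lemma~\ref{lem:contract} gives $\|G_{j+1}-G_j\|_\infty=\|T_W\J G_j\|_\infty\le\|G_j\|_2\le\|g\|_\infty$. Hence $G_j$ and $\J F_j$ are bounded by $M=t\|g\|_\infty$ for $j<t$. Apply Lemma~\ref{lem:sample}(b) with $p=\delta/(2t)$ to each term of~\eqref{eq:key}, and take a union bound.
\end{proof}

\section{Discussion}

We have derived the convergence theorem from a single comparison between GD and its idealized limit. That comparison also describes the order in which frequencies are learned: each $H_t^{(k)}$ is within $R$ of $(1-\lambda_k^2)^tg^{(k)}$. The sphere was used only to diagonalize $\J$.

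The proof also separates the roles of width and sample size. Allow $|W|\ne|X|$, with learning rate $1/(2|W|)$. Since $\sum_{j\ge0}\lambda^2(1-\lambda^2)^{2j}\le1$ for $|\lambda|\le1$, we have $\sum_j\|\J F_j\|_2^2\le\|g\|_2^2$, and~\eqref{eq:key} gives
\[
  \sqrt{\E[R^2]}\le\|g\|_2\left(\sqrt{\frac{t}{|W|}}+\frac{t}{\sqrt{|X|}}\right).
\]
For fixed relative accuracy and confidence, $O(\alpha^{-2})$ hidden units therefore suffice. The sign activation of Section~\ref{sec:spectra} shows that this exponent is optimal. We make no such claim for the sample size.

The argument does rely on the hidden weights being frozen, which is what makes each step a linear contraction. Training both layers would require a substitute for Lemma~\ref{lem:contract}.

\end{document}
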